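# Lower Bounds for Level-Cut Rounding of Directed Multicut

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gupta rounds the MINIMUM DIRECTED MULTICUT relaxation by level cuts between terminal pairs. This gives an $O(\sqrt n)$-approximation, and a cut of capacity $O(F^2)$ when capacities are at least 1 and the maximum multiflow is $F$. We show that both bounds are tight for every order of the pairs and every choice of radii. When level cuts may be taken between arbitrary vertices, at LP distance at least $n^{-\varepsilon}$ from both for a small constant $\varepsilon>0$, we prove lower bounds of $n^{13/38}$ and $F^{38/25}$. Hence such cuts cannot attain the guarantees $n^{1/3+o(1)}$ and $F^{3/2}n^{o(1)}$ of Bodwin and Samborska.

## 1 Introduction

Let $G$ be a directed network with $n$ vertices, rational arc capacities $u_e\ge1$, and terminal pairs $(s_i,t_i)$. A *multicut* is a set of arcs whose removal destroys all $s_i$-$t_i$ paths. We write OPT for the least capacity of a multicut and $F$ for the value of a maximum multiflow. An optimal solution $x$ of the usual linear relaxation gives each arc a length, and satisfies $\sum_e u_ex_e=F$.

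Improving on Cheriyan, Karloff and Rabani [6], Gupta [8] obtained a multicut of capacity $O(F^2)$ and an $O(\sqrt n)$-approximation. Agarwal, Alon and Charikar [1] lowered the ratio to $\tilde O(n^{11/23})$. Bodwin and Samborska [5] recently reached $n^{1/3+o(1)}$, and their results also give capacity $F^{3/2}n^{o(1)}$. Their algorithm descends from Gupta's, but it transforms the instance and repeatedly computes new lengths for each pair. We ask how far one can get with Gupta's cutting step alone.

That step is the following. Let $d$ denote distance under $x$ in the current graph, and let $G[v,w]$ consist of the arcs on $v$-$w$ paths in the current graph. The *level cut* $(v,w,r)$ is the set of arcs $(a,b)$ of $G[v,w]$ with
$$d(v,a)\le r<d(v,a)+x_{ab}.$$
A *level-cut algorithm* computes an optimal $x$, and may then delete all arcs whose length is at least a positive threshold of its choice. After that it deletes a sequence of level cuts that leaves all terminal pairs separated. It outputs everything it deleted. Its choices may depend on the whole network and take unlimited time. We consider two kinds.

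* A *terminal* algorithm always takes $(v,w)$ to be a terminal pair that is still connected, with any radius $0\le r<d(v,w)$.
* An algorithm with *margin* $\delta$ takes any $v,w$ with $d(v,w)<\infty$, and any radius $\delta\le r\le d(v,w)-\delta$.

Both algorithms of [8] are terminal and have margin $\frac13$. In the second kind some margin is needed, since otherwise $v$ and $w$ could be the ends of an arc that one wishes to delete.

THEOREM 1.1. *For infinitely many $n$ there is an acyclic network with capacities in $[1,3]$, $F=\Theta(\sqrt n)$ and $\mathrm{OPT}\le2F$, on which every terminal level-cut algorithm outputs capacity at least $F^2/18$ and at least $\frac1{24}\sqrt n\cdot\mathrm{OPT}$.*

THEOREM 1.2. *There is a constant $\varepsilon>0$ such that, for infinitely many $n$, there are two acyclic $n$-vertex networks on which every level-cut algorithm with margin $n^{-\varepsilon}$ does as follows.*

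*(i) On the first, which has $n\le F^2$, it outputs capacity at least $F^{38/25}$.*

*(ii) On the second, it outputs capacity at least $n^{13/38}\cdot\mathrm{OPT}$.*

In all these networks the relaxation has a unique optimum, so the choice of LP solver plays no role. Since $\frac{38}{25}>\frac32$ and $\frac{13}{38}>\frac13$, the best sequence of such cuts is polynomially worse than the guarantees of [5]. These theorems concern the rounding method. They give no new bound on the flow-cut gap, and they do not cover algorithms that alter the lengths or transform the network.

The best earlier lower bound we know for either class is the flow-cut gap $\tilde\Omega(n^{1/7})$ of Chuzhoy and Khanna [7], which compares the output with $F$ rather than OPT. We borrow two of their devices: random levels, and lines with directions in convex position. The second goes back to Behrend [3]; see [4] for a general treatment. We also use the planar finite-field Kakeya bound [9], and the induction behind the order-shattering theorem of Anstee, Rónyai and Sali [2]. Section 2 introduces a gadget and proves Theorem 1.1, and Section 3 proves Theorem 1.2.

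## 2 Cuts Between Terminals

A *terminal path* is a path from some $s_i$ to its $t_i$. The relaxation is

$$\text{(LP)}\qquad \min\sum_eu_ex_e\quad\text{s.t.}\quad x(P)\ge1\ \text{ for all terminal paths }P,\qquad x\ge0,$$

and its dual is the maximum multiflow problem. We prescribe $x$ first and choose capacities afterwards. Fix integers $q\ge2$ and $h\ge1$, and put $L=hq$. Every arc will be a *unit* arc, of length $1/L$, or a *free* arc, of length 0. A level-cut algorithm never deletes a free arc. A terminal path of length 1 is *tight*.

**Stages:** A *column* is a path made of $L$ unit arcs $e_0,\dots,e_{L-1}$, with a free arc between consecutive ones. We call its unit arcs *heavy*.

A *ruler* is an acyclic graph whose vertices have levels in $\{0,\dots,q\}$. Its unit arcs, which we call *light*, raise the level by one, and its free arcs preserve it. Every vertex must lie on a *rail*, that is, a path in the ruler from level 0 to level $q$.

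A *stage* consists of an entry vertex, an exit vertex, two rulers $A$ and $B$, and some columns, all disjoint. The entry has level 0 and the exit has level $q$. The stage gives each of its columns a *shift* $\sigma\in\mathbb Z_q$. The tail of $e_p$ then has level $(p+\sigma)\bmod q$, and its head has level one higher. Finally, there are free arcs

* from the entry to every other vertex of level 0;
* from each vertex of $A$ to every column vertex of the same level;
* from each column vertex to every vertex of $B$ of the same level;
* to the exit from every other vertex of level $q$.

The level of a unit arc is that of its tail. A free arc of a column that goes from level $q$ to level 0 is a *wrap*. All other free arcs of the stage preserve the level. Different stages may share columns and parts of rulers, so levels are always relative to a stage.

LEMMA 2.1. *Delete any set of unit arcs from a stage. In what remains:*

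*(a) A vertex of level $j$ that is reachable from the entry is at distance exactly $j/L$ from it.*

*(b) If both rulers still contain a rail, then every remaining heavy arc lies on an entry-exit path.*

*(c) If $b$ is reachable from $a$, and one of them is in a ruler, then $d(a,b)\le3/h$.*

*Proof.* (a) Reaching level $j$ takes at least $j$ unit arcs, and exactly $j$ if no wrap is used. Wraps can be avoided, since the entry has a free arc to the head of each.

(b) Follow the rail of $A$ up to the level of the arc, traverse the arc, and finish on the rail of $B$.

(c) A path uses at most $q$ unit arcs in each ruler and meets at most one column. So we are done unless the $a$-$b$ path uses more than $q$ heavy arcs, and in that case $a\in A$ or $b\in B$. Any $q$ consecutive heavy arcs have endpoints at all levels. If $a\in A$, take a free arc from $a$ to an endpoint of one of the last $q$ heavy arcs on the path. If $b\in B$, take a free arc to $b$ from an endpoint of one of the first $q$. ∎

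A *stage network* is an acyclic graph of free and unit arcs, together with terminal pairs, that satisfies three conditions.

1. Each $G[s_i,t_i]$ is a column or a series composition of $h$ stages, the exit of each being the entry of the next.
2. Every unit arc lies in one of these stages, and the ends of every column form a terminal pair.
3. Every stage contains two columns that have shifts $(0,0)$ in some stage and $(0,1)$ in another.

LEMMA 2.2. *In a stage network, let $f$ be an integral flow on tight paths whose load $f(e)$ is at least 1 on every unit arc. There are rational capacities $u_e\ge1$ for which $x$ is the unique optimum of (LP) and $F=|f|+1$. They satisfy $f(e)\le u_e\le f(e)+1$ on unit arcs and $u_e\le f(e)+2$ on free arcs.*

*Proof.* By Lemma 2.1(a), $x$ is feasible. Obtain $f'$ from $f$ by adding one unit of flow, divided equally among all tight paths. Put $u_e=f'(e)$ on unit arcs and $u_e=f'(e)+1$ on free arcs. Then $\sum_eu_ex_e=|f'|$, so $x$ and $f'$ are optimal.

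Let $x'$ be any optimum. By complementary slackness, it vanishes on free arcs and gives every tight path length 1. In a stage, each vertex $a$ lies on a wrap-free entry-exit path, and such paths through the $h$ stages of a pair concatenate to a tight path. Hence all wrap-free paths from the entry to $a$ have the same $x'$-length $\psi(a)$, and $x'_{ab}=\psi(b)-\psi(a)$ on every arc other than a wrap. Ignoring directions, the free arcs connect all vertices of a given level. So $\psi$ depends only on the level, and so does the $x'$-length of a unit arc.

Now take the two columns of condition 3, with heavy arcs $e_p$ and $e'_p$. The shifts $(0,0)$ give $x'(e_p)=x'(e'_p)=\lambda(p\bmod q)$ for some function $\lambda$. The shifts $(0,1)$ give $\lambda(p+1)=\lambda(p)$ for $0\le p<q-1$. Thus $\lambda$ is constant, and it equals $1/L$ because a column is a tight path. These columns have arcs at every level of any stage containing them, so $x'=x$. ∎

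**Network I:** Let $q$ be prime and $h=1$. Take $q$ columns, indexed by $y\in\mathbb Z_q$, and make the ends of each a terminal pair. For each $i\in\mathbb Z_q$ form a stage that contains all the columns and gives column $y$ the shift $iy$. Its rulers are two new paths of $q$ unit arcs. Its entry and exit are new vertices $s_i,t_i$, which form a terminal pair.

The first ruler of stage $i$ can be entered only from $s_i$, and the second leads only to $t_i$. So $G[s_i,t_i]$ is exactly this stage, and a path that leaves a column never returns to it. Columns 0 and 1 satisfy condition 3. We thus have a stage network with $n=4q^2+4q$. Apply Lemma 2.2 with one unit of flow along each column and each ruler. Then $F=3q+1$, all capacities lie in $[1,3]$, and unit arcs have capacity at most 2.

**Proof of Theorem 1.1:** Delete the first arc of every column, the first arc of every ruler $A$, and the last arc of every ruler $B$. A surviving terminal path would have to climb from level 0 to level $q$ within one column, which requires the whole column. So this is a multicut, and $\mathrm{OPT}\le6q\le 2F$.

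We claim that a terminal level-cut algorithm deletes at least $q(q+1)/2$ heavy arcs. The threshold step deletes all unit arcs or none, so assume it deletes none. Only a cut for $(s_i,t_i)$ can touch the rulers of stage $i$. The algorithm must therefore make such a cut, and both rulers are intact when it does. By Lemma 2.1(a,b), there is then a level $j_i$ at which all heavy arcs of the stage end up deleted.

Identify arc $e_p$ of column $y$ with the point $(y,p)\in\mathbb Z_q^2$. The deleted arcs include the line $p+iy=j_i$ for every $i$. Lines of different slopes meet in one point, so their union has at least $q+(q-1)+\dots+1=q(q+1)/2$ points. This proves the claim. The theorem follows from $F^2\le9q(q+1)$ and $\sqrt n\le2(q+1)$. ∎

## 3 Cuts Between Arbitrary Vertices

An algorithm that can choose other vertices may cut the rulers of Network I on their own. To prevent this, we chain many stages, each shorter than the margin. A cut through a ruler must then come from vertices on opposite sides of its stage, and so it takes heavy arcs with it.

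With private rulers, the construction below would only approach the exponents $\frac13$ and $\frac32$. To pass them, we let the rulers overlap in such a way that most survive the cuts made in the others. We need three ingredients.

**Lines:** The system $\Lambda(T,\nu,R)$ has point set $\{0,\dots,T-1\}\times Z$, where
$$Z=\{0,\dots,2TR-1\}^\nu\times\{0,\dots,2T\nu R^2-1\}.$$
The first coordinate of a point is its *layer*. A *line* of direction $\theta\in\{0,\dots,R-1\}^\nu$ is a set
$$\{(\tau,\ z+\tau(\theta,\|\theta\|^2)) : \tau=0,\dots,T-1\}$$
contained in the point set. Each point is on at most $R^\nu$ lines, and the $|Z|$ lines of direction 0 partition the points. A point $z$ in the lower half of every coordinate starts a line in every direction. So there are between $2^{-\nu-1}|Z|R^\nu$ and $|Z|R^\nu$ lines. A *step* moves from a point to a later point on a common line.

LEMMA 3.1. *If a sequence of steps begins and ends on a line $\ell$, then all its steps are along $\ell$.*

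*Proof.* Let $\ell$ have direction $\theta$, and write points as $(\tau,y,y')$ with $y\in\mathbb Z^\nu$. The function $y'-2\langle\theta,y\rangle+\tau\|\theta\|^2$ is constant on $\ell$. A step of $\Delta$ layers in direction $\theta'$ raises it by $\Delta\|\theta'-\theta\|^2$. So every step has direction $\theta$. ∎

Let $m$ be a large integer; all asymptotics are for $m\to\infty$. The *inner system* is $\Lambda(32^m,1,6^m)$. It has $\kappa=4\cdot1024^m\cdot216^m$ points in each layer, and its number of lines is
$$\beta=\Theta(6^m\kappa)=\Theta(1327104^m).$$
Put $W=2^m\kappa=\Theta(\beta/3^m)$. Since $3^{13}=1594323>1327104$, there is a constant $\gamma>0$ with $W=O(\beta^{12/13-\gamma})$.

Fix an integer $\nu>4/\gamma$. Let $h=\lceil2^{\eta m}\rceil$, where the constant $0<\eta<1/50$ is small enough that
$$h^{\nu+9}m^2=o(\beta^{\gamma/2}).\tag{1}$$
Put $g=16^m$ and $\mu=hm^2$, and let $q$ be a multiple of $g$ with $16\beta\le q\le17\beta$.

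**Shared rulers:** Write the integers $0,\dots,2^D-1$ with $D$ bits. For a set $J$ of bit positions, the *$J$-rank* of $\tau$ is the integer left after erasing the bits in $J$. A set $S$ of these integers *blocks* $J$ if no increasing sequence outside $S$ has $J$-ranks $0,1,\dots,2^{D-|J|}-1$, in this order.

LEMMA 3.2. *A set $S$ blocks at most $|S|$ sets $J$.*

*Proof.* We use induction on $D$, the case $D=0$ being clear. Split $S$ by its leading bit into $S_0$ and $S_1$. Let $\mathcal B_0,\mathcal B_1$ be the families that these sets block on the other $D-1$ bits.

If $J$ contains the leading position, a sequence in either half suffices. So $J$ can be blocked only if the rest of $J$ is in $\mathcal B_0\cap\mathcal B_1$. Otherwise, sequences in the two halves can be concatenated, so $J$ can be blocked only if it is in $\mathcal B_0\cup\mathcal B_1$. The total is at most $|\mathcal B_0|+|\mathcal B_1|\le|S|$. ∎

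Take $D=5m$, so that these integers are the layers of the inner system. A *pattern* is a set of $m$ bit positions. It has $g$ ranks, each taken by $2^m$ layers. The number of patterns is
$$C=\binom{5m}{m}\ge\frac{(3125/256)^m}{5m+1}.$$
Since $3125/256>12\cdot2^{1/50}$, we have $12^m/C=o(1/h)$.

Suppose that each inner line $\ell$ is given patterns $J_{\ell,1},\dots,J_{\ell,\mu}$. A *bank* is the following graph. For each $c\le\mu$ and each inner point, it has a separate path of $q/g$ unit arcs, called the *$c$-piece* of that point. Whenever two points of a line $\ell$ are in layers $\tau<\tau'$ with $J_{\ell,c}$-ranks $\rho$ and $\rho+1$, a free arc joins the end of the first $c$-piece to the start of the second.

The pieces on $\ell$, together with the free arcs added for $\ell$, form a ruler in which a piece of rank $\rho$ runs from level $\rho q/g$ to level $(\rho+1)q/g$. Indeed, fixing the bits in $J_{\ell,c}$ in all possible ways partitions the $c$-pieces on $\ell$ into $2^m$ rails. By Lemma 3.1, a path in the bank between two vertices of this ruler stays in the ruler.

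A *schedule* is an ordering of the inner lines together with a rank $\rho_\ell$ for each. The *$c$-slice* of $\ell$ consists of its $2^m$ points whose layers have $J_{\ell,c}$-rank $\rho_\ell$. Let $S_{\ell,c}$ be the set of layers in which $\ell$ meets the $c$-slice of some earlier line. We say that $\ell$ is *spoiled* if $S_{\ell,c}$ blocks $J_{\ell,c}$ for every $c$. If $\ell$ is not spoiled, its ruler still has a rail after we delete, for all $c$, the $c$-pieces of the earlier $c$-slices.

LEMMA 3.3. *The patterns can be chosen so that the maximum, over all schedules, of the number of spoiled lines is $o(\beta/h)$.*

*Proof.* Choose the patterns independently and uniformly, and fix a schedule. A slice has $2^m$ points, each on at most $6^m$ lines. So we always have
$$\sum_{\ell,c}|S_{\ell,c}|\le\mu\beta\,12^m.$$
Call $\ell$ *crowded* if $\sum_c|S_{\ell,c}|>\mu C/2$. At most $2\beta\,12^m/C=o(\beta/h)$ lines are crowded.

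Reveal the patterns line by line, in the order of the schedule. The sets $S_{\ell,c}$ are determined before the patterns of $\ell$ are revealed. If $\ell$ is not crowded, Lemma 3.2 and the AM-GM inequality bound its conditional probability of being spoiled by
$$\prod_c\frac{|S_{\ell,c}|}{C}\le2^{-\mu}.$$
Hence a given set of $y=\lceil\beta/(h\sqrt m)\rceil$ lines consists of uncrowded spoiled lines with probability at most $2^{-\mu y}\le2^{-\beta m^{3/2}}$. There are at most $(\beta g)^\beta2^\beta=2^{O(\beta m)}$ choices of a schedule and a set. So with positive probability, every schedule spoils fewer than $y=o(\beta/h)$ uncrowded lines. ∎

All our banks use these patterns.

**Shifts:** The next lemma replaces the Kakeya bound and needs far fewer columns.

LEMMA 3.4. *There is a $\beta\times\mu$ table of shifts $\sigma_{i,c}\in\mathbb Z_q$ with the following property. For any $y$ rows, and any level $j_i\in\mathbb Z_q$ for each of them, at least $y\mu/2$ of the pairs $(c,\ j_i-\sigma_{i,c})$ are distinct.*

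*Proof.* Choose the entries independently and uniformly. Fix the rows and levels, and reveal the $y\mu$ pairs one by one. Each repeats an earlier pair with conditional probability at most $\beta/q\le1/16$. So at least half are repeats with probability at most $2^{y\mu}16^{-y\mu/2}=2^{-y\mu}$. Finally, $\sum_{y\ge1}(\beta q)^y2^{-y\mu}<1$, because $\beta q=2^{O(m)}$ and $\mu\ge m^2$. ∎

**Network II:** The *outer system* is $\Lambda(4h+1,\nu,\lfloor\beta^{1/\nu}\rfloor)$, and we call its points *sites*. It has $N=\Theta(h^{\nu+2}\beta^{1+2/\nu})$ sites and $\Theta(N\beta/h)$ lines.

While some site lies on at least one but fewer than $\kappa$ remaining lines, discard those lines. This loses at most $N\kappa=o(N\beta/h)$ lines. The $\Theta(N\beta/h)$ lines that remain are the *routes*. Ignore the sites that lie on no route. Every other site lies on between $\kappa$ and $\beta$ routes, and we fill it according to its layer modulo 4.

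* *Layer 0.* Place one private vertex for each route through the site.
* *Layer 1 or 3.* Place a bank. Assign distinct inner lines to the routes through the site, using all $\kappa$ lines of direction 0.
* *Layer 2.* Place $\mu+2$ columns. The routes through the site take their shifts on the first $\mu$ columns from distinct rows of the table in Lemma 3.4. On the last two columns, one route has shifts $(0,0)$ and the others have $(0,1)$.

Between consecutive private vertices, a route now has a ruler, a set of shifted columns, and another ruler. Add the free arcs that make these a stage. The terminal pairs are the first and last private vertices of each route, and the ends of each column.

The graph is acyclic, and every arc between different sites is a step along the route for which it was added. By Lemma 3.1 for the outer system, a path between the terminals of a route changes sites only by that route's arcs. By Lemma 3.1 for the inner system, it stays in that route's ruler within each bank. So the subnetwork of the route is exactly its $h$ stages in series. A path that leaves a column never returns to it. Every piece lies on an assigned line, and the last two columns at each site give condition 3. Thus we have a stage network.

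Finally, we add *shortcuts*. Whenever $w\ne v$ is reachable from $v$ and no $G[s_i,t_i]$ contains both, add a free arc $(v,w)$. Reachability does not change, so no shortcut lies on a terminal path, and we still have a stage network. Since free arcs are never deleted, the following holds throughout any run:

> (∗) If $0<d(v,w)<\infty$, then $G[v,w]$ is contained in the original subnetwork of some terminal pair.

A bank has $\mu\kappa\,32^m(q/g+1)=O(\mu W\beta)$ vertices, and the same bound holds for the other sites. So $n=O(N\mu W\beta)$. Each layer has $\Theta(N/h)$ sites in use, so there are $\Theta(N\mu)$ columns.

To choose capacities, take an integer $U\ge W$ and send $U$ units of flow along each column. In each bank, the lines of direction 0 partition the pieces into $\mu W$ rails. Extend each of these rails to a tight path of the route assigned to its line, and send one unit along it. These paths carry at most $N\mu W$ units in all. Lemma 2.2 now makes $x$ the unique optimum, gives every heavy arc capacity at least $U$, and yields $F=\Theta(N\mu U)$.

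THEOREM 3.5. *On Network II, every level-cut algorithm with margin $4/h$ outputs capacity $\Omega(\beta F/h)$.*

*Proof.* If the threshold step deletes anything, it deletes all unit arcs, at cost $LF\ge\beta F$. Assume it deletes nothing.

Consider a cut $(v,w,r)$ that deletes a light arc. By (∗), $G[v,w]$ lies in the subnetwork of a route, and we fix one such route for this cut. Let $(a,b)$ be any light arc of the cut, and let $H$ be the stage of the route that contains it.

Neither $v$ nor $w$ is in $H$. Indeed, by Lemma 2.1(c), $v\in H$ would give $r<d(v,a)+1/L\le4/h$. Likewise, $w\in H$ would give $d(v,w)\le d(v,a)+d(a,w)\le r+3/h$. Both contradict the margin.

Thus $v$ precedes $H$ and $w$ follows it. The part of $G[v,w]$ in $H$ is then the union of the surviving entry-exit paths. By Lemma 2.1(a), the arcs deleted from $H$ are precisely the unit arcs of some one level $j$ on these paths. We say that the cut *slices $H$ at level $j$*. Every entry-exit path has a unit arc of level $j$, so a stage is sliced at most once. We have also shown that light arcs are deleted only by slicing.

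The run therefore defines a schedule in each bank. First list the inner lines whose stages are sliced, in order of time, giving rank $\lfloor jg/q\rfloor$ to a line sliced at level $j$. There are no ties, since a route visits a bank at most once. Then list the other lines, with arbitrary ranks. Slicing the stage of a line damages a $c$-piece only if its point is in that line's $c$-slice. So the ruler of an unspoiled line keeps a rail until its own stage is sliced, and to the end if that never happens.

By Lemma 3.3, only $o(N\beta/h)$ routes are assigned a spoiled line in any bank. Consider one of the other $\Omega(N\beta/h)$ routes. One of its stages must be sliced, since otherwise rails would still connect its terminals at the end. Just before that cut, both rulers of the stage have a rail. By Lemma 2.1(b), the output contains all heavy arcs of the stage at the level where it is sliced.

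Choose one such stage for each of these routes. If $y$ chosen stages have their columns at the same site, Lemma 3.4 shows that at least $y\mu/2$ heavy arcs are deleted there. Summing over the sites, the output has capacity $\Omega(N\beta\mu U/h)=\Omega(\beta F/h)$. ∎

**Proof of Theorem 1.2:** Since $n=2^{O(m)}$ and $h\ge2^{\eta m}$, there is a constant $\varepsilon>0$ with $n^{-\varepsilon}\ge4/h$ for all large $m$. So Theorem 3.5 applies to algorithms with margin $n^{-\varepsilon}$. Put $\alpha=\beta/h^2$. By (1) and the choice of $\nu$,
$$N\mu W=O\big(h^{\nu+3}m^2\beta^{25/13+2/\nu-\gamma}\big)=o\big(\beta^{25/13}/h^6\big).$$
Consequently
$$N\mu W=o(\alpha^{25/13})\qquad\text{and}\qquad n=O(N\mu W\beta)=o(\alpha^{38/13}).\tag{2}$$

For (i), take $U=W$. Then $F=\Theta(N\mu W)$, so $F^{13/25}=o(\alpha)$ by (2). The output has capacity $\Omega(\alpha F)$, which is at least $F^{38/25}$ for large $m$. Also $n=O(F\beta)$ and $\beta=o(F)$, so $n\le F^2$.

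For (ii), take $U=LN\mu W$. Delete all light arcs, and in every column delete the $h$ arcs $e_p$ with $q\mid p$. A surviving terminal path would need $q$ consecutive heavy arcs of one column, so this is a multicut.

Each light arc has capacity at most twice its load under the flow above, and each tight path has $L$ unit arcs. So the light arcs have total capacity at most $2LN\mu W=2U$. Each heavy arc has capacity at most $U+N\mu W+1\le2U$. Hence
$$\mathrm{OPT}=O(hN\mu U)=O(hF).$$
By Theorem 3.5 the output is $\Omega(\alpha)\cdot\mathrm{OPT}$, and by (2) this is at least $n^{13/38}\cdot\mathrm{OPT}$ for large $m$. ∎

We do not know whether the exponents in Theorem 1.2 are best possible.
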